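# Pointwise policy evaluation and the limits of kernel least-squares temporal difference methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the value of a single state in a discounted Markov reward process, given $n$ independent stationary transitions and a kernel with eigenvalues of order $j^{-2\alpha}$. Duan, Wang and Wainwright proved that kernel LSTD is minimax optimal in mean-squared error over the stationary distribution, and asked about pointwise error. We show that its optimality extends to pointwise error exactly when $\alpha\ge 1$. For $1/2<\alpha<1$, its worst-case squared error at a state of constant probability has exact order $n^{-2\alpha/(\alpha+1)}$, whereas one pass of ordinary TD(0) with averaging attains the minimax order $n^{-1}$. The loss is information-theoretic: no function of the empirical covariance and cross-covariance operators achieves a better order than LSTD. We also determine both rates at a worst-case state. Finally, we construct a fixed process, with a Sobolev kernel, on which LSTD is polynomially suboptimal for every sequence of regularization parameters.

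## 1 Introduction

Policy evaluation is the problem of estimating the value function of a Markov reward process (MRP) from observed transitions. The quantity of interest is often one number, such as the value of the state in which each episode begins.

The least-squares temporal difference (LSTD) method [3] reduces the data to a covariance operator and a cross-covariance operator, and then solves an empirical Bellman equation. It is commonly regarded as more data-efficient than the incremental TD(0) algorithm [4]. Duan, Wang and Wainwright [1] analyzed LSTD in a reproducing kernel Hilbert space (RKHS). Without restricting the transition operator, they proved that it is minimax optimal in $L^2(\mu)$, where $\mu$ is the stationary distribution. They left pointwise error as an open direction.

This paper determines how far their optimality result extends to pointwise error. When the eigenvalues decay more slowly than $j^{-2}$, the reduction to two operators costs a power of the sample size, and no subsequent processing recovers the loss.

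### 1.1 Related work and our contributions

**Related work:** The $L^2(\mu)$ theory of kernel LSTD was extended to trajectories and multi-step methods by Duan and Wainwright [2]. Chen and Qi [5] obtained optimal sup-norm rates for a sieve estimator, under conditions that include a bounded transition density. For incremental TD, integrated error bounds are available for kernels [6] and for linear features [7, 8]. In particular, Kobeissi and Berthier [8] prove a robust $1/n$ rate with a universal step size. Our analysis of TD builds on iterate averaging [9] with a constant step size [10].

The weakness of LSTD that we exploit comes from using each observation in both the coefficient matrix and the noise. This effect is known as many-instruments bias [11] or own-observation bias [12], and Mannor et al. [13] computed it for finite MRPs. In those settings it can often be estimated and removed. We show that it cannot in general be removed using the two operators.

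Perdomo et al. [14] also studied methods based on these operators, and characterized when their population versions fail to identify the value function off-policy. Our data are on-policy, so identification holds and the obstruction concerns rates. A separation between stochastic and full-batch methods is known in non-smooth convex optimization [15], where it concerns the number of gradient queries.

**Our contributions:** Theorem 1 gives non-asymptotic pointwise bounds for kernel LSTD and for one-pass TD. Theorem 2, our main result, gives matching lower bounds, one of which applies to every function of the two operators. Together they yield exact rates, without logarithmic factors. Theorem 3 exhibits the gap between LSTD and TD on a single MRP that does not change with $n$.

### 1.2 Paper organization and notation

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope. Two lemmas are proved in the appendices.

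We write $H=(1-\gamma)^{-1}$ for the effective horizon and $\|\cdot\|_\mu$ for the $L^2(\mu)$-norm. Unmarked norms and inner products are those of the RKHS $\mathbb H$ or of operators on it, and $(f\otimes g)h=\langle g,h\rangle f$. Positive constants $c,C$ may change between lines. They are universal in Theorem 1 and its proof, and elsewhere may depend on $(\alpha,\gamma)$.

## 2 Background and problem set-up

### 2.1 Problem formulation

An MRP has a state space $\mathcal X$, a transition kernel $P$, a known reward $r$, and a discount factor $\gamma\in(0,1)$. Its value function is the bounded solution of $V^*=r+\gamma PV^*$. As in [1], we observe $n$ independent pairs with $x_i\sim\mu$ and $x_i'\sim P(\cdot\mid x_i)$, where $\mu$ is stationary.

Let $K$ be the kernel of a separable RKHS $\mathbb H$, and put $\Phi_x=K(\cdot,x)$. Define
$$
\widehat\Sigma_{\rm cov}=\frac1n\sum_{i=1}^n\Phi_{x_i}\otimes\Phi_{x_i},\qquad
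\widehat\Sigma_{\rm cr}=\frac1n\sum_{i=1}^n\Phi_{x_i}\otimes\Phi_{x_i'}.
$$
Denote their expectations by $\Sigma_{\rm cov}$ and $\Sigma_{\rm cr}$, and let $\Gamma=\Sigma_{\rm cov}-\gamma\Sigma_{\rm cr}$. Stationarity and the Cauchy–Schwarz inequality give
$$
\langle h,\Gamma h\rangle\ge\|h\|_\mu^2/H. \tag{1}
$$
The target is the projected fixed point $\theta^*$, defined by $\Gamma\theta^*=\Sigma_{\rm cov}r$. In all of our lower bounds, $\theta^*=V^*$.

We use the assumptions of [1], with the constants normalized.

- **(A1)** $\sup_xK(x,x)\le1$; the functions $r,\theta^*$ belong to $\mathbb H$; $\|r\|_\infty\le1$; and $\|\theta^*-r\|\le1$.
- **(A2)** $K(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x')$ for all $x,x'$, where the $\phi_j$ are orthonormal in $L^2(\mu)$, $\|\phi_j\|_\infty\le4$, and $\mu_j\le j^{-2\alpha}$.

For $\alpha>1/2$, let $\mathfrak M_\alpha$ be the class of problems $(\mathcal X,K,\mu,r,P)$ satisfying both assumptions. An estimator may know everything except $P$.

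### 2.2 Temporal difference estimators

The kernel LSTD estimate $\widehat\theta_\lambda$ of [1] solves
$$
(\widehat\Sigma_{\rm cov}+\lambda I)(\widehat\theta_\lambda-r)=\gamma\widehat\Sigma_{\rm cr}\widehat\theta_\lambda. \tag{2}
$$
For upper bounds in expectation, we clip $\widehat\theta_\lambda(x)$ to the interval $r(x)\pm\sqrt{K(x,x)}$, which contains $\theta^*(x)$. We denote the result by $\widetilde\theta_\lambda(x)$, and set $\widetilde\theta_\lambda=r$ if (2) is singular.

Call an estimator **operator-based** if it depends on the data only through $(\widehat\Sigma_{\rm cov},\widehat\Sigma_{\rm cr})$. Examples include LSTD with any penalty, kernel fitted value iteration, and batch TD with early stopping. The two-stage regularized LSTD of [16] and the V-statistic form of the kernel loss [17] also qualify when built from $K$. Tuning parameters may be arbitrary functions of the two operators.

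Our comparison method is **one-pass TD**. Starting from $\theta_0=r$, it computes
$$
\theta_i=\theta_{i-1}+\eta\{r(x_i)+\gamma\theta_{i-1}(x_i')-\theta_{i-1}(x_i)\}\Phi_{x_i},\qquad \eta=\frac1{4H},
$$
and returns $\bar\theta=n^{-1}\sum_{i=1}^n\theta_i$.

## 3 Main results

### 3.1 Non-asymptotic upper bounds

The difficulty of a state is measured by its leverage
$$
L_\delta(x)=\langle\Phi_x,(\Sigma_{\rm cov}+\delta^2I)^{-1}\Phi_x\rangle
=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_\mu^2+\delta^2\|h\|^2}. \tag{3}
$$
We always have $L_\delta(x)\le1/\mu(\{x\})$. Under (A2), we also have
$$
L_\delta(x)\le16\,\mathcal C^2(\delta)\le C\delta^{-1/\alpha},
\qquad \mathcal C^2(\delta):=\sum_j\min\{\mu_j/\delta^2,1\}. \tag{4}
$$

**Theorem 1 (Upper bounds).** *Assume (A1), and let $x$ be any state.*

*(a) Kernel LSTD. Let $\delta\in(0,1]$, $\lambda=\delta^2/H$ and $\bar L=\max\{1,\sup_{x'}L_\delta(x')\}$. If $n\ge CH^2\bar L\log(2n)$, then*
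$$
\mathbb E\big(\widetilde\theta_\lambda(x)-\theta^*(x)\big)^2
\le CL_\delta(x)\Big\{\delta^2+\frac{H^2}{n}+\frac{H^4\bar L^2}{n^2}\Big\}. \tag{5}
$$

*(b) One-pass TD. For every $n$, with $\delta^2=4H^2/n$,*
$$
\mathbb E\big(\bar\theta(x)-\theta^*(x)\big)^2\le 208\,L_\delta(x)\frac{H^2}{n}.
$$

The last term in (5) accounts for own-observation bias, and has no counterpart in part (b). For fixed $\gamma$, balancing it against the first term gives the critical inequality
$$
\mathcal C^2(\delta)\lesssim n\delta.
$$
The corresponding inequality for $L^2(\mu)$-error in [1] is $\mathcal C^2(\delta)\lesssim n\delta^2$. Under polynomial decay, the pointwise inequality admits $\delta\asymp n^{-1/2}$ only when $\alpha\ge1$.

### 3.2 Minimax lower bounds

Consider a family $\mathfrak F\subset\mathfrak M_\alpha$ whose members share $(\mathcal X,K,\mu,r)$ and satisfy $\theta^*=V^*$. It will have two distinguished states $s_+$ and $s_*$, with $\mu(\{s_+\})=1/20$. We say that $\mathrm{LB}(\delta)$ holds for an estimator $\widehat\theta$ if
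$$
\sup_{\mathfrak F}\mathbb P\big(|\widehat\theta(s_+)-V^*(s_+)|\ge c\delta\big)\ge\tfrac13
\quad\text{and}\quad
\sup_{\mathfrak F}\mathbb P\big(|\widehat\theta(s_*)-V^*(s_*)|\ge c\delta^{1-\frac1{2\alpha}}\big)\ge\tfrac13 .
$$

**Theorem 2 (Lower bounds).** *Fix $\alpha>1/2$ and $\gamma\in(0,1)$, and let $n$ be sufficiently large.*

*(a) There is such a family on which $\mathrm{LB}(n^{-\alpha/(\alpha+1)})$ holds for every operator-based estimator.*

*(b) There is such a family on which $\mathrm{LB}(n^{-1/2})$ holds for every estimator.*

Now take $\delta=\max\{n^{-1/2},n^{-\alpha/(\alpha+1)}\}$ in Theorem 1(a). By (4), we have $\bar L/n\le C\delta$. The sample size condition therefore holds for large $n$, and (5) is at most $C\delta^2L_\delta(x)$. Combining the two theorems gives the following rates.

**Corollary 1 (Exact rates).** *For fixed $\gamma$, the minimax pointwise mean-squared error over $\mathfrak M_\alpha$ has the orders below. One-pass TD attains the first row, and kernel LSTD attains the other two.*

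| Estimators | States with $\mu(\{x\})\ge1/20$ | All states |
|---|---|---|
| Unrestricted | $n^{-1}$ | $n^{-\frac{2\alpha-1}{2\alpha}}$ |
| Operator-based, $\alpha\ge1$ | $n^{-1}$ | $n^{-\frac{2\alpha-1}{2\alpha}}$ |
| Operator-based, $\frac12<\alpha<1$ | $n^{-\frac{2\alpha}{\alpha+1}}$ | $n^{-\frac{2\alpha-1}{\alpha+1}}$ |

For the spectrum $j^{-6/5}$ used in the simulations of [1], the first column compares $n^{-3/4}$ with $n^{-1}$. The range $1/2<\alpha<1$ also contains the spectrum of the isotropic Laplace kernel on a cube in any dimension at least two.

### 3.3 A fixed example with a Sobolev kernel

The family in Theorem 2 uses a finite-rank kernel that depends on $n$. For LSTD itself, the gap occurs with nothing depending on $n$.

Fix $\alpha\in(1/2,1)$. Let $\mathcal X=\mathbb T\cup\{s_+,s_-,o\}$, where $\mathbb T=\mathbb R/\mathbb Z$. On the circle, use the Sobolev kernel
$$
K(x,x')=\sum_{j\in\mathbb Z}\frac{e^{2\pi\mathrm i j(x-x')}}{1+|j|^{2\alpha}}.
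$$
Set $K(s_+,s_+)=K(s_-,s_-)=1$, and let all remaining entries vanish. Put $\epsilon_k=1/(2k^2)$, $\chi_j(x)=\cos(2\pi jx)$ and $g=\sum_{k\ge1}\epsilon_k\chi_{2^k}$, so that $|g|<1$. The transitions are as follows.

- From $o$, move to $s_+$ or $s_-$ with equal probability.
- From $s_\pm$, move to a point of $\mathbb T$ drawn with density $1\pm g$.
- From $x\in\mathbb T$, stay at $x$ or move to $o$ with equal probability.

The stationary distribution gives mass $1/4$ to $o$ and $1/8$ to each of $s_\pm$, and spreads mass $1/2$ uniformly over $\mathbb T$. With $\bar a=1-\gamma/2$, define
$$
r|_{\mathbb T}=1+\sum_{k\ge1}\epsilon_k2^{-k\alpha}\chi_{2^k},\qquad r(s_\pm)=-\gamma/\bar a,\qquad r(o)=0.
$$
Direct substitution in the Bellman equation gives
$$
V^*|_{\mathbb T}=r/\bar a,\qquad V^*(s_\pm)=\pm\frac{\gamma}{2\bar a}\sum_k\epsilon_k^22^{-k\alpha},\qquad V^*(o)=0.
$$
Thus $r,V^*\in\mathbb H$. Multiplying $K$ and $r$ by suitable constants places the problem in $\mathfrak M_\alpha$, and changes LSTD only by rescaling $\lambda$ and the output.

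**Theorem 3.** *For this MRP and all sufficiently large $n$,*
$$
\inf_{\lambda>0}\ \max_{x\in\{s_+,s_-\}}\big|\mathbb E\widehat\theta_\lambda(x)-V^*(x)\big|
\ge \frac{c\,n^{-\alpha/(\alpha+1)}}{(\log n)^4}.
$$

The infimum includes arbitrarily small $\lambda$. By Theorem 1(b), one-pass TD on the rescaled problem has root-mean-squared error $O(n^{-1/2})$ at both states.

## 4 Proofs

### 4.1 Proof of Theorem 1

Let $\xi_i=r(x_i)+\gamma\theta^*(x_i')-\theta^*(x_i)$. Then $\mathbb E[\xi_i\Phi_{x_i}]=0$, and (A1) gives $|\xi_i|\le3$.

#### 4.1.1 Kernel LSTD

Put $M=\Sigma_{\rm cov}+\delta^2I$, $\varphi_x=M^{-1/2}\Phi_x$ and $B=M^{-1/2}(\Gamma+\lambda I)M^{-1/2}$. By (1), $\langle h,Bh\rangle\ge\|h\|^2/H$. The operator $S=\mathbb E[\varphi_{x_i}\otimes\varphi_{x_i}]$ has norm at most one and trace at most $\bar L$.

Let $Z$ be the centered average of the operators $\varphi_{x_i}\otimes(\varphi_{x_i}-\gamma\varphi_{x_i'})$. In terms of $\Delta=M^{1/2}(\widehat\theta_\lambda-\theta^*)$, equation (2) reads
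$$
(B+Z)\Delta=z,\qquad z:=\frac1n\sum_i\xi_i\varphi_{x_i}-\lambda M^{-1/2}(\theta^*-r).
$$
The last term has norm at most $\delta/H$.

We use the operator Bernstein inequality [18, Theorem 7.3.1; 19] in the following form. Let $X_i$ be independent centered Hilbert–Schmidt operators with $\|X_i\|\le U$. Suppose that $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $v$ and trace at most $pv$, where $p\ge1$. Then, for $t\ge\sqrt v+U/3$,
$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le Cp\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).
$$
For $Z$, both variance operators are bounded by $4\bar LS/n$, so we may take $U=v=4\bar L/n$ and $p=\bar L$. The sample size condition implies that $\mathcal E=\{\|Z\|\le1/(2H)\}$ has probability at least $1-1/n$.

On $\mathcal E$, the system is invertible and $\|\Delta\|\le2H\|z\|$. Let $w=(B^*)^{-1}\varphi_x$, so that $\|w\|^2\le H^2L_\delta(x)$. Then
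$$
\widehat\theta_\lambda(x)-\theta^*(x)=\langle w,z\rangle-\langle Z^*w,\Delta\rangle. \tag{6}
$$
The first term satisfies $\mathbb E\langle w,z\rangle^2\le\|w\|^2(9/n+\delta^2/H^2)$.

For the second term, expanding the fourth power shows that an average $\bar Y$ of i.i.d. vectors obeys
$$
\mathbb E\|\bar Y-\mathbb EY\|^4\le 3n^{-2}(\mathbb E\|Y\|^2)^2+16n^{-3}\mathbb E\|Y\|^4.
$$
The vectors $Y=\langle w,\varphi_{x_i}\rangle(\varphi_{x_i}-\gamma\varphi_{x_i'})$ satisfy $\mathbb E\|Y\|^2\le4\bar L\|w\|^2$ and $\mathbb E\|Y\|^4\le16\bar L^3\|w\|^4$. Also $\|\xi_i\varphi_{x_i}\|^2\le9\bar L$. Since $\bar L\le n$, it follows that
$$
\mathbb E\|Z^*w\|^4\le C\|w\|^4\frac{\bar L^2}{n^2},\qquad
\mathbb E\|z\|^4\le C\Big(\frac{\bar L}{n}+\frac{\delta^2}{H^2}\Big)^2.
$$
By Cauchy–Schwarz and $H^2\bar L\le n$,
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\langle Z^*w,\Delta\rangle^2\big]\le CL_\delta(x)\{H^4\bar L^2/n^2+\delta^2\}.
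$$
Clipping does not increase the error in (6). Outside $\mathcal E$, the clipped squared error is at most $4K(x,x)\le8L_\delta(x)$, because $\|M\|\le2$. This proves (5).

#### 4.1.2 One-pass TD

Let $A_i=\Phi_{x_i}\otimes(\Phi_{x_i}-\gamma\Phi_{x_i'})$ and $\tau=1/(4H^2)$, so that $\delta^2=1/(\tau n)$. Both $\mathbb E\|A_ih\|^2$ and $\mathbb E\|A_i^*h\|^2$ are at most $4\|h\|_\mu^2$. Hence (1) gives
$$
\max\big\{\mathbb E\|(I-\eta A_i)h\|^2,\ \mathbb E\|(I-\eta A_i^*)h\|^2\big\}\le\|h\|^2-\tau\|h\|_\mu^2. \tag{7}
$$

**Bias.** We have $\mathbb E\theta_i-\theta^*=\Delta_i:=(I-\eta\Gamma)^i(r-\theta^*)$. Jensen's inequality and (7) show that $\|\Delta_i\|\le1$ and $\sum_{i\ge0}\|\Delta_i\|_\mu^2\le1/\tau$. By (3), the squared bias of $\bar\theta(x)$ is at most $2\delta^2L_\delta(x)=8H^2L_\delta(x)/n$.

**Variance.** The fluctuations $e_i=\theta_i-\mathbb E\theta_i$ satisfy $e_i=(I-\eta A_i)e_{i-1}+\eta\zeta_i$, where $\zeta_i$ is the centered version of
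$$
\{\xi_i+\gamma\Delta_{i-1}(x_i')-\Delta_{i-1}(x_i)\}\Phi_{x_i}.
$$
The scalar in braces is bounded by $5$ in absolute value.

Define a backward recursion by $w_{n+1}=0$, $w_n=\Phi_x$, and $w_i=\Phi_x+(I-\eta A_{i+1}^*)w_{i+1}$ for $i<n$. Unrolling the two recursions gives $\sum_ie_i(x)=\eta\sum_i\langle w_i,\zeta_i\rangle$. Here $\zeta_i$ depends only on sample $i$, and $w_i$ only on later samples. The summands are therefore uncorrelated, and
$$
\operatorname{Var}\bar\theta(x)\le\frac{25\eta^2}{n^2}\sum_i\mathbb E\|w_i\|_\mu^2. \tag{8}
$$
Since $\|w_i\|^2\le\|w_i-\Phi_x\|^2+2w_i(x)$, inequality (7) yields
$$
\mathbb E\|w_i\|^2\le\mathbb E\|w_{i+1}\|^2-\tau\mathbb E\|w_{i+1}\|_\mu^2+2\mathbb Ew_i(x).
$$
Let $Q=\sum_i\mathbb E|w_i(x)|$. Telescoping, and using $\tau\|w_1\|_\mu^2\le\|w_1\|^2$, gives
$$
\max_i\mathbb E\|w_i\|^2\le2Q,\qquad \sum_i\mathbb E\|w_i\|_\mu^2\le2Q/\tau.
$$
By (3), we then have $Q^2\le n\sum_i\mathbb Ew_i(x)^2\le4nL_\delta(x)Q/\tau$. Thus the sum in (8) is at most $8nL_\delta(x)/\tau^2$. As $\eta/\tau=H$, the variance is at most $200H^2L_\delta(x)/n$. ∎

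### 4.2 Proof of Theorem 2

#### 4.2.1 High-level overview

Our MRP has $d$ blocks. Block $k$ has parameters $a_k$ and $m_k$, and the value of the start state depends on the average of $a_km_k$. The two operators supply noisy estimates of both parameters, but do not record the covariance of their errors. We choose this covariance so that it conceals the correlation between $a_k$ and $m_k$.

#### 4.2.2 Construction of the MRPs

Let $d$ be a sufficiently large power of four. The parameters $(a_k,m_k,q_k)_{k\le d}$ are required to satisfy
$$
|a_k|+|q_k|\le1,\qquad |m_k|\le\tfrac12(2d)^{-\alpha}. \tag{9}
$$
The states form five groups, with $k\in\{1,\dots,d\}$, $y,v\in\{\pm1\}$ and $u\in[-1,1]$. The distribution $\mu$ is uniform within each group. The table also defines features $e_0,e_1,\dots,e_d,f$, which vanish wherever no value is listed.

| States | Total mass | Features |
|---|---|---|
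| starts $s_y$ | $1/10$ | $e_0=y$ |
| sources $(k,y)$ | $1/5$ | $e_k=y$ |
| relays $(k,u,v)$ | $2/5$ | $e_k=\gamma u/4,\quad f=v$ |
| null state $o$ | $3/10$ | none |
| transient state $s_*$ | $0$ | $e_1=\dots=e_d=d^{-1/2}$ |

The reward is $r=f$. Define
$$
\vartheta_k=\frac{\gamma m_k}{1-\gamma^2(a_k+q_km_k)/8},\qquad \bar\vartheta=\frac1d\sum_k\vartheta_k. \tag{10}
$$
Note that $|\vartheta_k|\le\frac87\gamma|m_k|$. The transitions are as follows.

1. From $s_y$, move to $(k,y)$ with $k$ uniform.
2. From $(k,y)$, draw a sign $v$ with mean $m_k$ and an independent $\zeta$ uniform on $[-1,1]$. Put $u=(a_k+q_kv+\zeta)/2$ and move to $(k,yu,yv)$.
3. From $(k,u,v)$, move to $(k,y)$ with probability $(1+yu)/8$ for each $y$, and otherwise to $o$.
4. From $o$, move to a uniform start with probability $1/3$. Otherwise draw a relay with density $2-\psi$. Here $\psi$ is the density, relative to the uniform law on relays, of the successor of a uniform source.
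5. From $s_*$, move to $(1,0,v)$, where $\mathbb Ev=\sqrt d\,\bar\vartheta/\gamma$. This number lies in $[-1,1]$ by (9).

To check step 4, note that the density of $u$ given $v$ in step 2 is at most one. After averaging over $y$, the density of $(yu,yv)$ is at most $1/2$, while the uniform density is $1/4$. Hence $\psi\le2$. Also, $\psi$ is invariant under $(u,v)\mapsto(-u,-v)$.

**Stationarity.** The starts receive mass $1/10$ from $o$. The sources receive uniform mass $1/10$ from the starts and uniform mass $1/10$ from the relays. The relays receive $\frac15\psi+\frac15(2-\psi)=\frac25$, and $o$ receives $\frac25\cdot\frac34=\frac3{10}$. Thus $\mu$ is stationary for every choice of parameters.

**Value function.** We claim that
$$
V^*=f+\sum_{k=1}^d\vartheta_ke_k+\gamma\bar\vartheta e_0,
\quad\text{so that}\quad V^*(s_+)=\gamma\bar\vartheta,\quad V^*(s_*)=\sqrt d\,\bar\vartheta. \tag{11}
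$$
At a source, the Bellman equation is $\vartheta_k=\gamma m_k+\gamma^2(a_k+q_km_k)\vartheta_k/8$, which is (10). At $o$ it holds by sign symmetry. At the remaining states it follows directly from steps 1, 3 and 5.

#### 4.2.3 Constructing the Hilbert space

The features are orthogonal in $L^2(\mu)$. For $k\ge1$, the quantities $\|e_k\|_\mu^2$ have a common value in $[1/(5d),1/d]$.

Let $O$ be the $d\times d$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is orthogonal, its entries are $\pm d^{-1/2}$, and its rows sum to one. Hence the functions $\phi_j=\sum_kO_{jk}e_k/\|e_k\|_\mu$ are orthonormal and bounded by $\sqrt5$, including at $s_*$. Set
$$
K(x,x')=4^{-\alpha}\{f(x)f(x')+e_0(x)e_0(x')\}+\sum_{j=1}^d(d+j)^{-2\alpha}\phi_j(x)\phi_j(x').
$$
The normalized versions of $f$ and $e_0$ are bounded by $\sqrt{10}$, so (A2) holds. For large $d$, we have $K(x,x)\le4^{-\alpha}+5d^{1-2\alpha}\le1$. Finally, (9) and (11) give
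$$
\|V^*-r\|^2\le\{(2d)^{2\alpha}+4^\alpha\}\max_k\vartheta_k^2\le1.
$$
Every choice of parameters satisfying (9) therefore defines a member of $\mathfrak M_\alpha$. These members form the family $\mathfrak F$.

#### 4.2.4 Putting together the pieces

**Part (a).** Let $d$ be the largest power of four with $5d(2d)^\alpha\le n$, and put $N=n/(5d)$. Then $N\ge(2d)^\alpha$ and $N\asymp d^\alpha\asymp n^{\alpha/(\alpha+1)}$.

For each sign $\varrho\in\{\pm1\}$, define a prior by drawing the $a_k$ independently and uniformly from $[-1,1]$, and setting
$$
m_k=\frac{\varrho a_k}{2N},\qquad q_k=-\frac{\varrho(1-a_k^2)}4. \tag{12}
$$
These parameters satisfy (9). The essential relation is that $Nm_k$ is the derivative of $q_k$ with respect to $a_k$.

**Lemma 1.** *Let $\mathbb Q_\varrho$ be the law of $(\widehat\Sigma_{\rm cov},\widehat\Sigma_{\rm cr})$, averaged over the prior (12). Then*
$$
\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le C\sqrt d/N+2de^{-N/8}.
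$$

See Appendix A for the proof. Since $\alpha>1/2$, this bound tends to zero.

The two priors nevertheless give separated values. With $\beta=\gamma^2/8$, equation (10) gives $|\vartheta_k-\gamma m_k/(1-\beta a_k)|\le N^{-2}$. By symmetry of $a_k$,
$$
\mathbb E\frac{a_k}{1-\beta a_k}=\mathbb E\frac{\beta a_k^2}{1-\beta^2a_k^2}\ge\frac\beta3.
$$
Hence $\varrho\,\mathbb E\bar\vartheta\ge\gamma^3/(48N)-N^{-2}$, while $\operatorname{Var}\bar\vartheta\le1/(dN^2)$. By Chebyshev's inequality, $\varrho\bar\vartheta\ge\gamma^3/(100N)$ with probability tending to one.

On this event, (11) shows that any estimate of $V^*(s_+)$ with error below $\gamma^4/(100N)$ has sign $\varrho$. The same is true of any estimate of $V^*(s_*)$ with error below $\gamma^3\sqrt d/(100N)$. By Lemma 1, every operator-based test of $\varrho$ has average error probability at least $1/2-o(1)$. This proves part (a).

**Part (b).** Let $d$ be the largest power of four with $(2d)^{2\alpha}\le n$. Compare the two MRPs with $a_k=q_k=0$ and $m_k\equiv\pm\epsilon$, where $\epsilon=1/(4\sqrt n)$. They have the same $\psi$, so their sample laws differ only through the sign $v$ in step 2. The Kullback–Leibler divergence between the two data sets is
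$$
\frac n5\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac3{80}.
$$
By Pinsker's inequality, every test has average error probability at least $1/3$. The values are $V^*(s_+)=\pm\gamma^2\epsilon$ and $V^*(s_*)=\pm\gamma\sqrt d\,\epsilon$, which proves the claim. ∎

### 4.3 Proof of Theorem 3

#### 4.3.1 The building blocks

Let $N$ and $N_\pm$ count the samples originating in $\mathbb T$ and at $s_\pm$, respectively. Index the former by $i\le N$. Put $a_i=1-\gamma$ if $x_i'=x_i$, and $a_i=1$ otherwise. Given $N$, the locations are independent and uniform, and the weights are independent of them and of each other, with mean $\bar a$.

Write $\Lambda=n\lambda$ and $f=(\widehat\theta_\lambda-r)|_{\mathbb T}$. Equation (2) splits into
$$
Gf=\sum_{i\le N}(1-a_i)r(x_i)\Phi_{x_i},\qquad G:=\Lambda I+\sum_{i\le N}a_i\Phi_{x_i}\otimes\Phi_{x_i}, \tag{13}
$$
and
$$
\widehat\theta_\lambda(s_\pm)=r(s_\pm)+\frac{\gamma}{N_\pm+\Lambda}\sum_{i:\,x_i=s_\pm}\widehat\theta_\lambda(x_i'). \tag{14}
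$$
Thus $f$ is the unique minimizer of $\sum_ia_i(h(x_i)-y_i)^2+\Lambda\|h\|^2$, where $y_i=(1-a_i)r(x_i)/a_i$.

Since $\alpha<1$, Parseval's identity gives the standard representation
$$
\|h\|^2=\int_{\mathbb T}h^2+c_\alpha\int_{\mathbb T}\int_{\mathbb R}\frac{(h(x+t)-h(x))^2}{|t|^{1+2\alpha}}\,dt\,dx. \tag{15}
$$
This norm cannot increase when $h$ is replaced by $|h|$ or truncated to a symmetric interval. Consequently, the linear map $r\mapsto f$ defined by (13) preserves non-negativity, and $\|f\|_\infty\le H\|r\|_\infty$.

The averaged map $r\mapsto\mathbb E[f\mid N]$ commutes with rotations and reflections. It therefore sends $\chi_j$ to $m_N(j)\chi_j$ for some real number $m_N(j)$. Define
$$
\varsigma_N=\mathbb E\Big[\frac{N_+}{N_++\Lambda}\,\Big|\,N\Big],\qquad
B_j=\mathbb E\big[\varsigma_N(1+m_N(j))\big]-\frac1{\bar a}.
$$
The counts $N_+$ and $N_-$ have the same conditional law, so (14) gives
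$$
\mathbb E\widehat\theta_\lambda(s_\pm)-V^*(s_\pm)=\gamma(B_0\pm T),\qquad
T:=\frac12\sum_{k\ge1}\epsilon_k^22^{-k\alpha}B_{2^k}. \tag{16}
$$

**Lemma 2.** *Let $J=2^\ell$ be the smallest power of two that is at least $n^{1/(\alpha+1)}$, and put $\lambda_0=16HJ^{-2\alpha}/\gamma$. For all sufficiently large $n$:*

1. *$B_j\le B_0$ for all $j$ and $\lambda$.*
2. *If $\lambda\ge\lambda_0$, then $B_J\le-\gamma/4$.*
3. *If $\lambda\le\lambda_0$, then $B_0\ge cJ/n$.*

See Appendix B for the proof.

#### 4.3.2 Putting together the pieces

By (16), the larger of the two absolute biases equals $\gamma(|B_0|+|T|)$. If $\lambda\le\lambda_0$, part 3 of Lemma 2 bounds it below by $cJ/n\asymp J^{-\alpha}$.

If $\lambda\ge\lambda_0$, then parts 1 and 2 give $T\le|B_0|-\gamma\epsilon_\ell^2J^{-\alpha}/8$, since the coefficients in $T$ sum to less than one. Hence $|B_0|+|T|\ge\gamma\epsilon_\ell^2J^{-\alpha}/8$. The theorem follows because $\epsilon_\ell^2\asymp(\log n)^{-4}$. ∎

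## 5 Discussion

Under the assumptions of [1], kernel LSTD has the optimal pointwise dependence on $n$ precisely when $\alpha\ge1$. Below this threshold it remains optimal among operator-based methods, so an improvement must use more of the data than the two operators contain.

Several limitations remain.

- Our matching rates treat $\gamma$ as fixed. We have not determined the sharp horizon dependence of the last term in (5).
- Theorem 2(a) is a worst-case statement over kernels. It cannot hold for each kernel separately, because for a strictly positive definite kernel $\widehat\Sigma_{\rm cr}$ determines the unordered sample.
- Tuning rules that inspect individual transitions, such as cross-validation, fall outside Theorems 2(a) and 3.
- We do not know whether adding the third operator $n^{-1}\sum_i\Phi_{x_i'}\otimes\Phi_{x_i'}$ suffices to restore the minimax rate.

## Appendix A: Proof of Lemma 1

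**Reduction to block statistics.** The two operators are determined by the sums $\sum_ih(x_i)h'(x_i)$ and $\sum_ih(x_i)h'(x_i')$, where $h,h'$ range over the features.

A transition from $o$ contributes zero to every such sum. Transitions from starts and relays have parameter-free laws, and $s_*$ is never sampled. A transition from a source in block $k$ contributes only
$$
e_k(x)^2=1,\qquad e_k(x)e_k(x')=\gamma u/4,\qquad e_k(x)f(x')=v.
$$
Let $M_k$ be the number of these transitions, and let $\bar v_k$ and $\bar\zeta_k$ be the averages of $v$ and $\zeta$ over them. The average of $u$ is $(t_k+\bar\zeta_k)/2$, where
$$
t_k=a_k+q_k\bar v_k.
$$
The law of the counts $(M_k)$ is parameter-free. Given the counts, the operators are a function of the $t_k$, the signs $v$, and independent parameter-free randomness. It therefore suffices to compare the conditional laws of the $t_k$ and the signs. These are independent across blocks.

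Each $M_k$ is binomial with mean $N$. By Chernoff's inequality, all counts lie in $[N/2,2N]$ except on an event of probability at most $2de^{-N/8}$.

**One block.** Fix $M\in[N/2,2N]$, drop the index $k$, and put $z=\varrho a/2$. Relative to the uniform law $\mathbb U$ on $[-1,1]\times\{\pm1\}^M$, the density of $(a,v_1,\dots,v_M)$ is $\prod_i(1+zv_i/N)$.

For fixed signs, the map
$$
a\mapsto t=a-\varrho(1-a^2)\bar v/4
$$
fixes both endpoints of $[-1,1]$ and has derivative $1+z\bar v\ge1/2$. It is thus a bijection of that interval. The density of $(t,v_1,\dots,v_M)$ relative to $\mathbb U$ is
$$
p=\frac{\prod_{i=1}^M(1+zv_i/N)}{1+z\bar v},
$$
where $z$ is now a function of $(t,v_1,\dots,v_M)$ with $|z|\le1/2$.

The numerator and denominator agree to first order. Indeed, $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$, so
$$
|\log p|\le\frac{|\bar v|}2\Big|\frac MN-1\Big|+\frac{M}{4N^2}+\frac{\bar v^2}4\le2.
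$$
In particular, $(p-1)^2\le C(\log p)^2$. Under $\mathbb U$, we have $\mathbb E\bar v^2=1/M$ and $\mathbb E\bar v^4\le3/M^2$. For either value of $\varrho$, the Kullback–Leibler divergence from $\mathbb U$ is therefore at most
$$
\mathbb E_{\mathbb U}(p-1)^2\le C\Big\{\frac{(M-N)^2}{N^3}+\frac1{N^2}\Big\}.
$$

**All blocks.** These divergences add over blocks. Since $\mathbb E(M_k-N)^2\le N$, the expectation of their sum on the event above is at most $Cd/N^2$. Pinsker's and Jensen's inequalities bound the corresponding average total variation distance from the product uniform law by $C\sqrt d/N$. This reference law is the same for both values of $\varrho$, so the triangle inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

**Part 1.** Apply the positive map $r\mapsto\mathbb E[f\mid N]$ to $1-\chi_j\ge0$, and evaluate at zero. This gives $m_N(j)\le m_N(0)$, and hence $B_j\le B_0$.

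**Part 2.** Take $r=\chi_J$ in (13), and form the inner product with $\chi_J$. We obtain
$$
\Lambda(1+J^{2\alpha})\int f\chi_J=\sum_{i\le N}\chi_J(x_i)\{(1-a_i)\chi_J(x_i)-a_if(x_i)\}\le2Hn.
$$
Thus $m_N(J)\le4H/(\lambda J^{2\alpha})\le\gamma/4$. The claim follows from $0\le\varsigma_N\le1$ and $1/\bar a\ge1+\gamma/2$.

**Part 3.** Condition on $N\in[n/4,3n/4]$, and take $r=\mathbf 1$ on $\mathbb T$. Note that $\langle\mathbf 1,h\rangle=\int h$. Define
$$
\omega=G^{-1}\mathbf 1,\qquad \omega_i=\omega(x_i),\qquad W=\int\omega.
$$
The function $\omega$ uniquely minimizes $\langle h,Gh\rangle-2\int h$, so it is non-negative by (15). Equation (13) and the identity $G\omega=\mathbf 1$ give
$$
\int f=\sum_i(1-a_i)\omega_i,\qquad \sum_ia_i\omega_i+\Lambda W=1. \tag{17}
$$
Since $1/\bar a\le2$, it follows that
$$
1+\int f-\frac1{\bar a}\ \ge\ \frac1{\bar a}\sum_i(\bar a-a_i)\omega_i-\Lambda W. \tag{18}
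$$

*The term $\Lambda W$.* Let $D=\mathbf 1-N^{-1}\sum_i\Phi_{x_i}$. Since $\mathbb E\Phi_{x_i}=\mathbf 1$, we have $\mathbb E\|D\|^2\le C/N$. Moreover, $\sum_i\omega_i\le H$ by (17), and $\Lambda\|\omega\|^2\le\langle\omega,G\omega\rangle=W$. Hence
$$
W=\frac1N\sum_i\omega_i+\langle\omega,D\rangle\le\frac HN+\frac W2+\frac{\|D\|^2}{2\Lambda}.
$$
This gives $\mathbb E[\Lambda W]\le C(\lambda+1/n)$.

*The main term.* Let $G_i=G-a_i\Phi_{x_i}\otimes\Phi_{x_i}$, and put
$$
\widetilde\omega_i=(G_i^{-1}\mathbf 1)(x_i),\qquad h_i=\langle\Phi_{x_i},G_i^{-1}\Phi_{x_i}\rangle.
$$
Neither quantity depends on $a_i$, and $\widetilde\omega_i\ge0$ by the argument used for $\omega$. The Sherman–Morrison formula gives $\omega_i=\widetilde\omega_i/(1+a_ih_i)$. Averaging over the two values of $a_i$,
$$
\mathbb E_{a_i}[(\bar a-a_i)\omega_i]
=\frac{\gamma^2}4\,\frac{\widetilde\omega_ih_i}{(1+(1-\gamma)h_i)(1+h_i)}
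\ge\frac{\gamma^2}4\,\mathbb E_{a_i}[\omega_i]\,\frac{h_i}{1+h_i}. \tag{19}
$$

Partition $\mathbb T$ into $J$ equal arcs, and let $\mathcal E$ be the event that each contains at most $2n/J$ sample points. Then $\mathbb P(\mathcal E)\ge1-Je^{-n/(3J)}$. Let $\psi$ be the tent function of height one and half-width $1/J$ centered at $x_i$. It satisfies
$$
\int(\psi(x+t)-\psi(x))^2\,dx\le C\min\{Jt^2,1/J\},
$$
so (15) gives $\|\psi\|^2\le CJ^{2\alpha-1}$. On $\mathcal E$, the condition $\lambda\le\lambda_0$ therefore implies
$$
h_i\ge\frac{\psi(x_i)^2}{\langle\psi,G_i\psi\rangle}\ge\frac1{6n/J+Cn\lambda_0J^{2\alpha-1}}\ge\frac{cJ}n
\qquad\text{for all } i.
$$
Sum (19) over $i$, and use $\sum_i\omega_i\ge1-\Lambda W$ from (17). For large $n$,
$$
\mathbb E\sum_i(\bar a-a_i)\omega_i\ge\frac{cJ}n\big\{\mathbb P(\mathcal E)-\mathbb E[\Lambda W]\big\}\ge\frac{cJ}{2n}.
$$
Substituting in (18) yields $1+m_N(0)\ge1/\bar a+cJ/n-C(\lambda+1/n)$.

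*Removing the conditioning.* Given $N\le3n/4$, the count $N_+$ is binomial with mean $(n-N)/4\ge n/16$. Hence $\varsigma_N\ge1-32\lambda-e^{-cn}$. Also, $N\in[n/4,3n/4]$ with probability at least $1-2e^{-cn}$, and $0\le m_N(0)\le H$ always. We conclude that
$$
B_0\ge cJ/n-C(\lambda_0+1/n).
$$
Since $J/n\asymp J^{-\alpha}$ and $\lambda_0\asymp J^{-2\alpha}$, the first term dominates for large $n$. ∎
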